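# Tight Size Bounds for the Inverse-Feasible Region of a Three-Row Mixed-Integer Program with Many Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixed-integer program (MIP) with nonnegative integer constraint matrices, Lamperski and Schaefer formulate the set of objectives that make a given solution optimal. Their system contains $pN$ dual constraints, where $p$ is the number of continuous variables and $N$ is the number of nonnegative lattice points below the right-hand side. We determine how far it can be shortened when $p\ge N^9$ and there are at most $N$ integer variables. For every positive integer right-hand side with three rows, a smallest extended formulation has $\Theta(p\log N)$ inequalities in the worst case. With two rows $O(p)$ inequalities suffice, and with four rows $\Omega(pN)$ can be necessary.

*Keywords:* Inverse optimization, Mixed-integer programming, Extended formulations, Nonnegative rank.

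## 1. Introduction

An objective is *inverse-feasible* for a solution of a MIP if it makes that solution optimal. For nonnegative integer constraint matrices, Lamperski and Schaefer [9] describe these objectives as a projection of an explicit polyhedron. Each of the $N$ lattice points below the right-hand side receives its own dual vector, and each dual vector is checked against all $p$ continuous columns. These $pN$ inequalities dominate the formulation once $p$ is large. We ask how many inequalities are needed if arbitrary auxiliary variables are allowed.

The formulation in [9] combines those of Ahuja and Orlin [1] for linear programs (LPs) and Schaefer [12] for integer programs. Bulut and Ralphs [3] proved that a decision version of inverse MIP is coNP-complete. Walter and Weltge [14] gave exponential lower bounds for radial cones, whose polars are cones of inverse-feasible objectives. Conforti, Di Summa and Faenza [4] showed that Balas's formulation of a union of polytopes is optimal in its number of variables. None of these results determines the joint dependence on $p$ and $N$ for a fixed number of rows.

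The closest geometric work is by Mirebeau [10]. He shows that the cone of convex functions on a planar grid has quadratically many facets, and he finds smaller systems adapted to the function at hand. We need one system that is exact for all objectives.

Our main result is that, for three rows, the factor $N$ can be replaced by $\log N$ and by nothing smaller. This holds in the worst case for every positive integer right-hand side, provided $p\ge N^9$ and there are at most $N$ integer variables (Theorem 12). The lower bound needs only $p\ge N$.

The upper bound uses several earlier ideas. Sharing nonnegative factors among distant blocks of a matrix comes from Shitov [13] and from Kwan, Sauermann and Zhao [8], and Lemma 4 adapts the coloring and rescaling used in [8] for cyclic polygons. Lemma 5 is patterned on merging networks; comparison networks were used for extended formulations by Goemans [5]. The hypothesis of Lemma 7 is a form of the mutual avoidance of Aronov et al. [2].

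Section 2 reduces the problem to one about nonnegative matrices. Sections 3 and 4 prove the upper and lower bounds for three rows. Section 5 shows that two rows and four rows behave differently.

## 2. Definitions and Preliminary Results

Let $A\in\mathbb Z_+^{m\times n}$ and $G\in\mathbb Z_+^{m\times p}$ have nonzero columns $a_j$ and $g_i$, let $p\ge1$, and let $b\in\mathbb R^m$ be positive. Consider
$$\max\{c^Tx+h^Ty:\ Ax+Gy\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^p_+\}.$$
Put $\hat B(b)=\{\beta\in\mathbb Z^m:0\le\beta\le b\}$ and $N=|\hat B(b)|$. For a fixed feasible $(x^0,y^0)$, let $D^*$ be the cone of all $(c,h)\ge0$ for which $(x^0,y^0)$ is optimal. Side constraints on $(c,h)$, as allowed in [9], can be appended to any formulation of $D^*$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $P$. Let $s(b,p)$ be the largest value of $\operatorname{xc}(D^*)$ over instances with right-hand side $b$, at most $N$ integer variables and at most $p$ continuous variables. All implied constants are absolute. We write $z^+=\max\{z,0\}$.

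A *rectangle* of a matrix is the product of a set of rows and a set of columns.

**Lemma 1** (Yannakakis [15]). *Form a matrix by evaluating linear forms that are nonnegative on a polyhedral cone $P$ at points of $P$. Its set of positive entries is a union of at most $\operatorname{xc}(P)$ rectangles.*

*Proof.* Each form has minimum zero on $P$. By LP duality it equals a nonnegative combination of the slacks of a smallest formulation. Fix a lift of each point. For each inequality, take the forms that use its slack and the points at which that slack is positive. □

For example, let $b$ be integer and $n=1$, let every column equal $b$, and take $(x^0,y^0)=(1,0)$. Then $D^*=\{0\le h_i\le c\text{ for all }i\}$. The forms $h_i$ and the points $(1,e_i)$ give an identity matrix, so
$$s(b,p)\ge p.\tag{1}$$

Let $U$ be a finite list of points and $V$ a finite set of points in an affine space. A *price system* on $(U,V)$ consists of numbers $h_u$ and affine functions $\pi_v$ with
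$$\pi_v(u)\ge h_u,\qquad \pi_v(v)\le\pi_{v'}(v)\qquad(u\in U,\ v,v'\in V).\tag{2}$$
Its *reduced-cost matrix* has entries $\pi_v(u)-h_u$. Let $\rho(U,V)$ be the least number of nonnegative matrices that generate a cone containing all reduced-cost matrices on $(U,V)$. We call such matrices *generators*.

For nonzero $v\in\mathbb R^m_+$, let $|v|$ be its coordinate sum and put $\bar v=v/|v|$.

**Proposition 2.** *Let $U=(\bar g_1,\dots,\bar g_p)$ and $V=\{\overline{b-\beta}:\beta\in\hat B(b),\ \beta\ne b\}$, regarded as points of an affine space of dimension $m-1$. Then*
$$\operatorname{xc}(D^*)\le\rho(U,V)+p+n+(n+m+1)N.$$

*Proof.* Let $T_1,\dots,T_\rho$ be generators. We modify the system of [9] as follows:
$$\begin{aligned}
&\phi(0)=0,\qquad \phi(\beta)+c_j\le\phi(\beta+a_j)&&\text{whenever }\beta,\ \beta+a_j\in\hat B(b),\\
&\phi(\beta)+\pi_{\overline{b-\beta}}^T(b-\beta)\le c^Tx^0+h^Ty^0&&\text{for }\beta\in\hat B(b),\\
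&\pi_v^T\bar g_i-h_i/|g_i|=\textstyle\sum_\nu\lambda_\nu T_\nu(i,v)&&\text{for all }i\text{ and }v\in V,\\
&c,\ h,\ \pi_v,\ \lambda\ge0.
\end{aligned}$$
The term containing $\pi$ is omitted when $\beta=b$.

Suppose the system holds. Let $(x,y)$ be feasible and put $\beta=Ax$. The first line gives $c^Tx\le\phi(\beta)$. The third gives $\pi_v^TG\ge h^T$ for all $v$, so $h^Ty\le\pi_{\overline{b-\beta}}^T(b-\beta)$. (If $\beta=b$, then $y=0$.) The second line now shows that $(c,h)\in D^*$.

Conversely, let $(c,h)\in D^*$. Put $\phi(\beta)=\max\{c^Tx:Ax\le\beta,\ x\in\mathbb Z_+^n\}$, and let $\pi_v$ minimize $\pi^Tv$ subject to $\pi^TG\ge h^T$ and $\pi\ge0$. The first line holds by the definition of $\phi$, and the second by LP duality and the optimality of $(x^0,y^0)$. The $\pi_v$ and the numbers $h_i/|g_i|$ satisfy (2), so a suitable $\lambda$ exists. □

**Lemma 3.**

(a) *$\rho(U,V)\le|U||V|$. If $U\times V$ is partitioned into products $U_\alpha\times V_\alpha$, then $\rho(U,V)\le\sum_\alpha\rho(U_\alpha,V_\alpha)$.*

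(b) *If $U^k\to U$ pointwise and $\rho(U^k,V)\le r$ for all $k$, then $\rho(U,V)\le r$.*

*Proof.* For (a), unit matrices give the first bound. The second holds because a restriction of a price system is a price system.

For (b), scale the generators for $U^k$ to have entry sum one, and pass to a subsequence along which they converge. Let $(h,\pi)$ be a price system on $(U,V)$ and let $\varepsilon>0$. Then $(h-\varepsilon,\pi)$ is a price system on $(U^k,V)$ for large $k$. Its coefficients with respect to the generators are bounded, so its matrix on $(U,V)$ lies in the cone of the limiting generators. That cone is closed, and we let $\varepsilon\to0$. □

## 3. Constructing a Small Formulation for Three Rows

For three rows, $U$ and $V$ lie in a plane. We first find few generators for a special family of matrices (Lemma 6), and then decompose reduced-cost matrices into members of that family.

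**Lemma 4.** *Let $I_1,\dots,I_R$ be compact intervals of positive length with disjoint interiors. The indices can be divided into seven classes with the following property. For any points $z_r\in I_r$ there are weights $w_r>0$ such that*
$$\frac{|z_r-t|}{w_r}\le\frac{|z_{r'}-t|}{w_{r'}}\quad\text{whenever }t\in I_r\text{ and }r,r'\text{ are in the same class}.\tag{3}$$

*Proof.* Process the intervals by decreasing length. An interval of length $\lambda$ has at most three earlier intervals on each side at distance less than $3\lambda$. Put it in a class containing none of them. Two intervals in one class then have distance at least three times the shorter length.

Take a cyclic sequence of distinct indices from one class, write $r^+$ for the successor of $r$, and choose $t_r\in I_r$. We claim that
$$\prod_r|z_r-t_r|\le\prod_r|z_{r^+}-t_r|.\tag{4}$$
For one index this is an equality. Otherwise let $I_r$ be the shortest interval in the cycle, with length $\lambda$ and predecessor $r^-$. Both $d_1=|z_r-t_{r^-}|$ and $d_2=|z_{r^+}-t_r|$ are at least $3\lambda$. Hence
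$$|z_r-t_r|\,|z_{r^+}-t_{r^-}|\le\lambda(d_1+d_2+\lambda)\le d_1d_2.$$
Combining this with (4) for the cycle with $r$ deleted proves the claim by induction.

Within each class, give the arc $(r,r')$ the value $\max_{t\in I_r}|z_r-t|/|z_{r'}-t|$. By (4), the product of the values on any cycle is at most one. Let $w_r$ be the largest product along a walk starting at $r$, where the empty walk has product one. These weights are finite and satisfy (3). □

**Lemma 5.** *Let $K=2^L$ and $\Gamma=\{1,\dots,R\}\times\{0,\dots,K-1\}$. There is a family $\mathcal E$ of at most $(2L+1)(R+K)$ subsets of $\Gamma$ with the following property. For each $(r,k)\in\Gamma$ there are functions $\chi^\le,\chi^>,\chi^0$ on $\Gamma$, each a sum of indicators of members of $\mathcal E$, such that:*

(a) *At $(r,j)$, the functions $\chi^\le$ and $\chi^>$ are the indicators of $j\le k$ and $j>k$, and $\chi^0=0$.*

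(b) *At $(r',j)$ with $r'\ne r$, we have $\chi^\le+\chi^>=\chi^0\le1$, and this value is zero unless $(r'-r)(k-j)>0$.*

*Proof.* Put $j_l=2^l\lfloor j/2^l\rfloor$. Let $\mathcal E$ consist of the nonempty sets of the forms
$$\{(r',j):r'+j=e\}\quad\text{and}\quad\{(r',j):r'+j_{l+1}=e,\ \text{binary digit }l\text{ of }j\text{ is }\epsilon\},$$
where $1\le e<R+K$, $0\le l<L$ and $\epsilon\in\{0,1\}$.

Given $(r,k)$, define $E_l=\{(r',j):r'+j_l=r+k_l\}$ for $0\le l\le L$. Then $E_0\in\mathcal E$, and $E_L$ is row $r$. If $j$ and $k$ agree in digit $l$, then $(r',j)$ lies in both or neither of $E_l$ and $E_{l+1}$. If they disagree, it lies in at most one. Thus $E_{l+1}\setminus E_l$ and $E_l\setminus E_{l+1}$ are obtained from $E_{l+1}$ and $E_l$ by prescribing digit $l$, and each is empty or belongs to $\mathcal E$.

Define the three functions as follows.

- $\chi^\le$ is the sum of the indicators of $E_0$ and of those $E_{l+1}\setminus E_l$ for which digit $l$ of $k$ is one.
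- $\chi^>$ is the sum of the indicators of the remaining sets $E_{l+1}\setminus E_l$.
- $\chi^0$ is the sum of the indicators of all sets $E_l\setminus E_{l+1}$.

In row $r$, the sets $E_l$ are the nested dyadic intervals containing $k$, which gives (a).

By telescoping, $\chi^\le+\chi^>-\chi^0$ is the indicator of row $r$. If $(r',j)$ lies in $E_l$ and $E_{l'}$ with $l<l'$, then $j$ and $k$ agree in digits $l,\dots,l'-1$, so the point lies in all intermediate sets. Hence $\chi^0\le1$. Finally, a point of $E_l$ outside row $r$ has $k_l-j_l=r'-r\ne0$, and this difference has the sign of $k-j$. □

Given $z_1<\dots<z_q$ and $K\ge2$, define the $q\times K$ *hinge matrices*
$$H_{t,k}(i,j)=\begin{cases}(z_i-t)^+,&j\le k,\\(t-z_i)^+,&j>k,\end{cases}$$
where $t$ is real and $k$ is a column index.

**Lemma 6.** *All hinge matrices with $t\in[z_1,z_q]$ lie in a cone generated by $O((q+K\sqrt q)\log K)$ nonnegative matrices.*

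*Proof.* By adding rows and columns, to be deleted at the end, we may assume that $q=R^2$ and $K=2^L$. Number the columns from zero. Choose consecutive intervals $I_r=[e_r,e_{r+1}]$ for $1\le r\le R$, each containing $R$ of the points in its interior. Call these points $z_{r,1},\dots,z_{r,R}$, and index the rows by pairs $(r,i)$. Take the classes of Lemma 4. For each $i$, let $w_{r,i}$ be the weights for the points $z_{1,i},\dots,z_{R,i}$.

For each class $C$, each $E\in\mathcal E$ and each $i$, take one generator. Its entry in position $((r',i),j)$ is $w_{r',i}$ when $r'\in C$ and $(r',j)\in E$, and its other entries are zero. This gives at most $7R(2L+1)(R+K)$ generators.

Fix $k$ and $r$, let $C$ be the class of $r$, and take the functions of Lemma 5 for $(r,k)$. For $t=\tau e_r+(1-\tau)e_{r+1}$ with $0\le\tau\le1$, put
$$Q_i=\tau\,\frac{z_{r,i}-e_r}{w_{r,i}},\qquad P_i=(1-\tau)\,\frac{e_{r+1}-z_{r,i}}{w_{r,i}}.$$
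Then $P_i,Q_i\ge0$ and $Q_i-P_i=(z_{r,i}-t)/w_{r,i}$. Let $W_t$ be zero in rows $(r',i)$ with $r'\notin C$. For $r'\in C$, let
$$W_t((r',i),j)=w_{r',i}\Big[(Q_i-P_i)^+\chi^\le+(P_i-Q_i)^+\chi^>+\min\{P_i,Q_i\}\chi^0\Big](r',j).$$
The matrix $W_t$ is a nonnegative combination of our generators.

By Lemma 5(a), $W_t$ agrees with $H_{t,k}$ in the rows with $r'=r$. By Lemma 5(b), its entries for $r'\in C\setminus\{r\}$ simplify to
$$w_{r',i}\big[Q_i\chi^\le+P_i\chi^>\big](r',j),\tag{5}$$
which is affine in $t$. For $r'\ne r$ we have $z_{r',i}\notin I_r$, so the corresponding entries of $H_{t,k}$ are also affine in $t\in I_r$. Therefore $H_{t,k}-W_t$ is affine in $t\in I_r$.

Let $t$ be an endpoint of $I_r$. Then one of $P_i,Q_i$ is zero and the other is $|z_{r,i}-t|/w_{r,i}$. By (3), the entry (5) is at most $|z_{r',i}-t|$. It is zero unless $(r'-r)(k-j)>0$, and in that case the entry of $H_{t,k}$ equals $|z_{r',i}-t|$. Thus $H_{t,k}-W_t\ge0$ at both endpoints.

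Add these two endpoint matrices as generators for every pair $(r,k)$. These $2RK$ further generators express every $H_{t,k}-W_t$. □

For points of the plane, let $[o,v,v']=\det(v-o,v'-o)$. This is an alternating function, affine in each argument. The points $v_1,\dots,v_K$ are *sorted from* an open triangle $\Delta$ if $[o,v_j,v_k]>0$ for all $o\in\Delta$ and $j<k$.

**Lemma 7.** *Let $V=\{v_1,\dots,v_K\}$ be sorted from $\Delta$. Let $U$ consist of $q$ distinct points of $\Delta$, and suppose that no line through two of them meets the segment $v_1v_K$. Then $\rho(U,V)=O((q+K\sqrt q)\log 2K)$.*

*Proof.* The case $K=1$ is trivial. Let $K\ge2$ and take a price system, writing $\pi_j$ for $\pi_{v_j}$.

**Step 1: removing dominated prices.** Consider the nondecreasing maps $\sigma$ of $\{1,\dots,K\}$ into itself such that $\pi_j\ge\pi_{\sigma(j)}$ on $\Delta$ for all $j$. The identity is one of them. Choose one with the smallest image. We claim that each $\delta=\pi_{\sigma(j)}-\pi_{\sigma(j+1)}$ satisfies
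$$\delta(v_1)\le0\le\delta(v_K).\tag{6}$$

We may assume that $k=\sigma(j)<k'=\sigma(j+1)$. If $\delta$ had no zero in $\Delta$, one of $\pi_k,\pi_{k'}$ would exceed the other throughout $\Delta$. Replacing its index by the other index in $\sigma$ would shrink the image. So $\delta(o)=0$ for some $o\in\Delta$.

By (2), $\delta(v_k)\le0\le\delta(v_{k'})$, so $\delta$ also vanishes at a point $w$ of the segment $v_kv_{k'}$. Since $[o,w,v_{k'}]-[o,w,v_k]=[o,v_k,v_{k'}]>0$, the function $\delta$ is a nonnegative multiple of $[o,w,\cdot]$. Sortedness gives $[o,w,v_1]\le0\le[o,w,v_K]$, which proves (6).

**Step 2: choosing coordinates.** The function $\omega=[\cdot,v_1,v_K]$ is positive on $\Delta$. Choose affine functions $\xi,\eta$ with
$$\xi(v_1)=0,\quad\xi(v_K)=1,\quad\eta(v_1)=-1,\quad\eta(v_K)=0.$$
For $\theta\in[0,1]$ and $\kappa\in\mathbb R$, the function $\theta\xi+(1-\theta)\eta-\kappa\omega$ is nonconstant and has a zero on the segment $v_1v_K$. It therefore cannot vanish at two points of $U$. So $(\theta\xi+(1-\theta)\eta)/\omega$ is injective on $U$, and by continuity the order it induces does not depend on $\theta$.

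Number the points $u_1,\dots,u_q$ in this order. Then $\hat\xi(i)=\xi(u_i)/\omega(u_i)$ and $\hat\eta(i)=\eta(u_i)/\omega(u_i)$ both increase strictly. Extend them piecewise linearly to $[1,q]$.

Since $\xi,\eta,\omega$ form a basis of the affine functions, we can write $\pi_{\sigma(j)}(u_i)/\omega(u_i)=\tilde F_j(i)$, where
$$\tilde F_j=\alpha_j\hat\xi+\gamma_j\hat\eta+\kappa_j,\qquad\alpha_j=\pi_{\sigma(j)}(v_K),\qquad\gamma_j=-\pi_{\sigma(j)}(v_1).$$
By (6), both $\alpha_j$ and $\gamma_j$ are nonincreasing in $j$.

Put $F=\min_j\tilde F_j$, $\mu_j=\min_{[1,q]}(\tilde F_j-F)\ge0$ and $F_j=\tilde F_j-\mu_j$. Then $F=\min_jF_j$, and every $F_j$ equals $F$ somewhere. Dividing row $i$ by $\omega(u_i)$ does not affect the number of generators, and it turns the reduced-cost matrix into
$$\frac{(\pi_j-\pi_{\sigma(j)})(u_i)}{\omega(u_i)}+\mu_j+\Big(F(i)-\frac{h_{u_i}}{\omega(u_i)}\Big)+\big(F_j(i)-F(i)\big).\tag{7}$$
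All four terms are nonnegative. An affine function that is nonnegative on $\Delta$ is a nonnegative combination of the three barycentric coordinates, so the first term needs $3K$ generators. The second needs $K$ and the third needs $q$.

**Step 3: decomposing the last term.** Each $\delta_k=F_k-F_{k+1}$ is nondecreasing on $[1,q]$. It is nonpositive where $F_k=F$ and nonnegative where $F_{k+1}=F$, so it has a zero $t_k$.

Suppose that $\delta_k(t)<0<\delta_{k'}(t)$ for some $t$ and some $k<k'$. Choose $k'-k$ minimal, so that the intermediate differences vanish at $t$. Then $F_{k+1}>F_k$ on $[1,t]$ and $F_{k+1}>F_{k'+1}$ on $[t,q]$. This is impossible, because $F_{k+1}$ equals $F$ somewhere.

Hence, for each $i$, the sequence $F_1(i),\dots,F_K(i)$ is first nonincreasing and then nondecreasing. Telescoping to its minimum gives
$$F_j(i)-F(i)=\sum_{k\ge j}\delta_k(i)^++\sum_{k<j}(-\delta_k(i))^+.\tag{8}$$
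Moreover,
$$\delta_k(i)=(\alpha_k-\alpha_{k+1})\big(\hat\xi(i)-\hat\xi(t_k)\big)+(\gamma_k-\gamma_{k+1})\big(\hat\eta(i)-\hat\eta(t_k)\big),$$
and the two summands never have opposite signs. So the contribution of $k$ to (8) is a nonnegative combination of a hinge matrix for the points $\hat\xi(i)$ and one for the points $\hat\eta(i)$. These two sequences do not depend on the price system. Two applications of Lemma 6 finish the proof. □

**Theorem 8.** *For any list $U$ of $p$ points and any set $V$ of $K\ge2$ points in the plane,*
$$\rho(U,V)=O\big((p+K^9)\log K\big).$$

*Proof.* Enclose $U$ in a large triangle, cut it by all lines through two points of $V$, and triangulate the pieces. This gives $O(K^4)$ open triangles, none of which meets such a line. By Lemma 3(b), we may assume that the points of $U$ are distinct, that each lies in one of these triangles, and that no line through two of them contains a point of $V$.

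Fix a triangle $\Delta$ and let $U'=U\cap\Delta$. A line through a point of $\Delta$ that misses $V$ splits $V$ into two parts. Numbered by angle about that point, each part is sorted from $\Delta$, since no determinant $[o,v,v']$ changes sign as $o$ ranges over $\Delta$. Let $v_1,\dots,v_M$ be one part. By Lemma 3(a), it suffices to prove
$$\rho(U',\{v_1,\dots,v_M\})=O\big((|U'|+K^5)\log K\big).\tag{9}$$

Since $v_j\notin\Delta$, the relation $[u,u',v_j]>0$ is a linear order $<_j$ on $U'$. Let $\prec_j$ be the intersection of $<_1$ and $<_j$. Two points are comparable under $\prec_j$ exactly when their line misses the segment $v_1v_j$.

For $j=M,M-1,\dots,1$ in turn, remove $\prec_j$-chains of exactly $K^2$ points for as long as possible. Let $U_j$ be the set removed at stage $j$. Because $\prec_1$ is linear, fewer than $K^2$ points remain, and they need at most $K^3$ generators. We treat the columns for $U_j$ in three groups.

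*Columns $v_1,\dots,v_j$.* Lemma 7 applies to each removed chain, at a cost of $O(K^2\log K)$. The total is $O(|U_j|\log K)$.

*Column $v_{j+1}$, if present.* This needs $|U_j|$ generators.

*Columns $v_{j+2},\dots,v_M$, if present.* The set $U_j$ survived stage $j+1$, so it has no $\prec_{j+1}$-chain of $K^2$ points. By Mirsky's theorem [11], it can be partitioned into fewer than $K^2$ antichains. The line through two points $u,u'$ of an antichain meets the segment $v_1v_{j+1}$ at some point $w$. Sortedness gives $[u,w,v_l]>0$ for all $l\ge j+2$, so this line misses the segment $v_{j+2}v_M$. By Lemma 7, an antichain of $q$ points costs $O((q+K^2)\log K)$. The total is $O((|U_j|+K^4)\log K)$.

Summing over $j$ proves (9). □

**Corollary 9.** *Every instance with $m=3$ satisfies*
$$\operatorname{xc}(D^*)=O\big(nN+(p+Np^{8/9})\log 2N\big).$$

*Proof.* Split the set $V$ of Proposition 2 into at most $1+2N/p^{1/9}$ groups, each with at most $p^{1/9}$ points. Each group needs $O(p\log2N)$ generators, by Theorem 8 or, for a single point, by Lemma 3(a). □

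## 4. Bounding the Size from Below

In our examples the integer variables only select a right-hand side for the continuous ones. Let $b$ be integer, let $2K<b_m$, and put $\beta_j=(1,\dots,1,j)$ for $1\le j\le K$. Take the integer columns $a_0=b$ and $a_j=b-\beta_j$, and let $(x^0,y^0)=(e_0,0)$.

**Lemma 10.** *Let $G$ be arbitrary, and let $f$ be the minimum of finitely many linear forms with nonnegative coefficients. The objective*
$$c_j=f(b)-f(b-a_j),\qquad h_i=f(g_i)$$
*belongs to $D^*$. If $y\ge0$ and $Gy=\beta_j$, then the form $c_0-c_j-h^Ty$ is nonnegative on $D^*$. Its value at this objective is*
$$f(\beta_j)-\sum_iy_if(g_i).\tag{10}$$

*Proof.* The last row forces a feasible $x$ to be zero or a unit vector. The function $f$ is nondecreasing, superadditive and positively homogeneous. Hence $(c,h)\ge0$, and every feasible solution satisfies $h^Ty\le f(b-Ax)$. Its objective value is therefore at most $f(b)=c_0$. The remaining claims hold because $(e_j,y)$ is feasible when $Gy=\beta_j$. □

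The next proof reduces to covering a triangular matrix, for which logarithmic lower bounds are classical; see [7].

**Theorem 11.** *Let $b\in\mathbb Z^3$ be positive, and let $K,q\ge1$ with $2K<b_3$. There is an instance with right-hand side $b$, with $K+1$ integer variables and $q+K+1$ continuous variables, such that*
$$\operatorname{xc}(D^*)\ge\frac q2\Big(1+\frac12+\dots+\frac1K\Big).$$

*Proof.* Take the continuous columns $g_i=(q+1,0,i)$ for $1\le i\le q$ and $g'_l=(0,1,l)$ for $0\le l\le K$. For each pair $(i,j)$,
$$\beta_j=\frac1{q+1}\,g_i+\frac i{q+1}\,g'_{j-1}+\Big(1-\frac i{q+1}\Big)g'_j,$$
and all three coefficients are positive. By Lemma 10, this representation gives a nonnegative form on $D^*$, which we use as row $(i,j)$ of a matrix. For $0\le t<q$ and $1\le k\le K$, column $(t,k)$ is the objective obtained from
$$f(v)=\min\Big\{v_3,\ \frac t{q+1}\,v_1+kv_2\Big\}.$$

The value (10) is positive exactly when the difference of these two linear forms takes both strict signs on $g_i,g'_{j-1},g'_j$. The three differences are $i-t$, $j-1-k$ and $j-k$. So the entry is positive exactly when
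$$(i>t\text{ and }j\le k)\quad\text{or}\quad(i<t\text{ and }j>k).\tag{11}$$

Give the entries with $i=t+1$ and $j\le k$ weight $1/(k-j+1)$, and all others weight zero. By Chebyshev's sum inequality, the total weight is
$$q\sum_{d=1}^K\frac{K+1-d}d\ \ge\ \frac{q(K+1)}2\sum_{d=1}^K\frac1d.$$
By Lemma 1, it suffices to show that a rectangle of positive entries has weight at most $K$.

For each $t$ that occurs among the weighted entries of the rectangle, let $J_t$ and $K_t$ be the sets of indices $j$ and $k$ occurring in those entries. By (11), $\max J_t\le\min K_t$. Let $S_t$ be the integer interval from $\min J_t$ to $\max K_t$. Every pair $(j,k)\in J_t\times K_t$ satisfies $j\le\max J_t\le k$, so at most $d$ of these pairs have $k-j+1=d$. Also $d\le|S_t|$. The entries belonging to $t$ thus have total weight at most $|S_t|$.

Now let $t<t'$, $j\in J_t$ and $k\in K_{t'}$. The entry in row $(t+1,j)$ and column $(t',k)$ belongs to the rectangle, and $t+1\le t'$. By (11), $j>k$. The intervals $S_t$ are therefore disjoint subsets of $\{1,\dots,K\}$, and the rectangle has weight at most $K$. □

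**Theorem 12.** *For every positive $b\in\mathbb Z^3$ and every $p\ge N^9$,*
$$s(b,p)=\Theta(p\log N).$$
*The lower bound holds for all $p\ge N$.*

*Proof.* If $n\le N$ and $p\ge N^9$, then $nN\le p$ and $Np^{8/9}\le p$. Corollary 9 gives the upper bound.

For the lower bound, permute the rows so that $b_3$ is largest. If $b_3\le2$, then $N\le27$ and (1) suffices. Otherwise apply Theorem 11 with $K=\lfloor(b_3-1)/2\rfloor$ and $q=p-K-1$. We have $K+1\le N/8$, so $q\ge7p/8$. We also have $N\le(2K+3)^3$, so the harmonic sum is $\Omega(\log N)$. □

The same example applies to convex functions on scattered points.

**Corollary 13.** *For every $K\ge1$ there is a set of $3K+1$ points in the plane on which the restrictions of convex functions form a cone of extension complexity at least $\frac12K\ln K$.*

*Proof.* Take $q=K$ and the points $\bar g_i,\bar g'_l,\bar\beta_j$ from the proof of Theorem 11. Up to a positive factor, (10) is the slack of the convex function $-f$ in a Jensen inequality on these points. Lemma 1 therefore applies to the same matrix. □

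## 5. Changing the Number of Rows

With two rows the logarithm disappears, because concavity on a line is a local condition, as in Hildreth [6].

**Proposition 14.** *If $m\le2$, then $\operatorname{xc}(D^*)=O((n+1)N+p)$. In particular, $s(b,p)=\Theta(p)$ when $b$ is integer and $p\ge N^2$.*

*Proof.* The points of $V$ lie on a line, say $v_1<\dots<v_K$. Put $\delta_j=\pi_{v_{j+1}}-\pi_{v_j}$. By (2), the numbers $\delta_j(v_j)$ and $-\delta_j(v_{j+1})$ are nonnegative. For $u\le v_j$, the value $\delta_j(u)$ is a nonnegative combination of these two numbers, with coefficients depending only on the points. The same holds for $-\delta_j(u)$ when $u\ge v_{j+1}$.

By telescoping, every reduced cost is a fixed nonnegative combination of these $2K-2$ numbers and the reduced costs between each $u$ and its nearest points of $V$ on either side. Hence $\rho(U,V)\le2K+2p$. Apply Proposition 2 and (1). □

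A fourth row allows the set $\{1,\dots,k\}$ in (11) to be replaced by an arbitrary set, and then the formulation of [9] has the optimal order.

**Proposition 15.** *Let $K\ge1$ and $b=(1,1,1,2K+1)$, so that $N=16(K+1)$. Then $s(b,p)=\Theta(pN)$ for all $p\ge N$.*

*Proof.* The upper bound follows from Proposition 2 and Lemma 3(a). For the lower bound, use Lemma 10 with $q=p-3K$ and the continuous columns
$$g_i=(i,1,0,0)\quad(1\le i\le q),\qquad(3,0,1,j),\ (0,3,1,j),\ (0,0,1,j)\quad(1\le j\le K).$$
The vector $\beta_j-g_i/q$ is a convex combination of the three columns indexed by $j$. This defines row $(i,j)$.

For $0\le t<q$ and $S\subseteq\{1,\dots,K\}$, column $(t,S)$ comes from $f=\min_{0\le l\le K+1}\pi_l$, where
$$\pi_l(v)=\psi_l(v)+3q\big(l^2v_3+2(K+1-l)v_4\big),\qquad\psi_l(v)=\begin{cases}v_1,&l\in S\cup\{0\},\\tv_2,&\text{otherwise.}\end{cases}$$
If $v=(v_1,v_2,1,j)$ with $0\le v_1,v_2\le3$, then
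$$\pi_l(v)-\pi_j(v)=\psi_l(v)-\psi_j(v)+3q(l-j)^2\ge0.$$
So $f=\pi_j$ at $\beta_j$ and at the three columns indexed by $j$. Also $f(g_i)=\min\{i,t\}$. The entry (10) is therefore $(i-t)^+/q$ if $j\in S$, and $(t-i)^+/q$ otherwise.

Mark the $qK2^{K-1}$ entries with $i=t+1$ and $j\in S$. Take a rectangle of positive entries, and suppose that $r$ of its rows contain marked entries of the rectangle. These rows have distinct indices $j$: if $(i,j)$ and $(i',j)$ were among them with $i<i'$, then row $(i,j)$ would be zero in a column marked for $(i',j)$.

For fixed $t$, positivity in each of these rows determines whether its index $j$ lies in $S$. So each row has at most $2^{K-r}$ marked entries in the rectangle, for a total of at most $r2^{K-r}\le2^{K-1}$. Lemma 1 gives $\operatorname{xc}(D^*)\ge qK=\Omega(pN)$. □

These bounds carry over to the inverse problem itself. Under a weighted $L_1$ or $L_\infty$ norm, any formulation of $D^*$ yields an LP for the nearest inverse-feasible objective with $O(n+p)$ further inequalities. Conversely, for positive weights, any formulation of the epigraph of the distance to $D^*$ becomes a formulation of $D^*$ when the distance is set to zero.

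Two limitations remain. Our upper bound proves the existence of a formulation with real coefficients, and we have not bounded its encoding length or the time needed to construct it. We also do not know whether the hypothesis $p\ge N^9$ in Theorem 12 can be weakened to $p\ge N^2$.

## References

[1] Ahuja, R.K., Orlin, J.B.: Inverse optimization. *Operations Research* 49, 771–783 (2001).

[2] Aronov, B., Erdős, P., Goddard, W., Kleitman, D.J., Klugerman, M., Pach, J., Schulman, L.J.: Crossing families. *Combinatorica* 14, 127–134 (1994).

[3] Bulut, A., Ralphs, T.K.: On the complexity of inverse mixed integer linear optimization. *SIAM Journal on Optimization* 31, 3014–3043 (2021).

[4] Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the union of polytopes is optimal. *Mathematical Programming* 180, 311–326 (2020).

[5] Goemans, M.X.: Smallest compact formulation for the permutahedron. *Mathematical Programming* 153, 5–11 (2015).

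[6] Hildreth, C.: Point estimates of ordinates of concave functions. *Journal of the American Statistical Association* 49, 598–619 (1954).

[7] Jukna, S., Sergeev, I.: Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science* 9, 1–123 (2013).

[8] Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375, 4209–4250 (2022).

[9] Lamperski, J.B., Schaefer, A.J.: A polyhedral characterization of the inverse-feasible region of a mixed-integer program. *Operations Research Letters* 43, 575–578 (2015).

[10] Mirebeau, J.-M.: Adaptive, anisotropic and hierarchical cones of discrete convex functions. *Numerische Mathematik* 132, 807–853 (2016).

[11] Mirsky, L.: A dual of Dilworth's decomposition theorem. *American Mathematical Monthly* 78, 876–877 (1971).

[12] Schaefer, A.J.: Inverse integer programming. *Optimization Letters* 3, 483–489 (2009).

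[13] Shitov, Y.: Sublinear extensions of polygons. arXiv:1412.0728 (2014).

[14] Walter, M., Weltge, S.: Extended formulations for radial cones. *Operations Research Letters* 47, 458–463 (2019).

[15] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466 (1991).
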